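\documentclass[a4paper,openany]{book}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Which Populations Can a Recommender System Polarize?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frontmatter
\maketitle

\section*{Abstract}
We ask which populations a recommender system can keep divided. We use the
model of Lankireddy, Nair and Manjunath, in which a linear contextual bandit
serves users whose preferences drift towards the items they are shown. In
their simulation, a large population becomes homogeneous when the user
attributes include a constant. We show that, for items on a line, whether this
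must happen depends on the shape of the distribution of user traits. Among
distributions with finite fourth moment, a single trait forces homogeneity for
every catalog if and only if it is normal, Pearson type IV (which includes
Student's $t$) or inverse gamma, up to an affine map. For any other
distribution, some catalog turns preferences into a lasting copy of the trait
with positive probability. We also find all multivariate distributions that
cannot be polarized through any linear score. They form a finite-dimensional
family containing the multivariate normal and $t$ laws. Finally, adding a
constant attribute to the items removes all these exceptions. The results hold
for the stochastic interaction with a large finite sample of users.

\tableofcontents
\mainmatter

%=====================================================================
\chapter{Introduction}

\section{Background and Motivation}
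A recommender system (RS) that shares its parameters among many users affects
them in two opposite ways. It personalizes, which moves users with different
attributes apart. It also pools their feedback, which moves them together.

Lankireddy, Nair and Manjunath \cite{LNM} give a model that contains both
effects. They single out user attributes that lie on a hyperplane, as happens
when a constant is appended to them. They show that consensus is then an
equilibrium, and in their simulation all $100$ users come to prefer one item.
They suggest that the RS is unable to personalize for so many users.

The number of users cannot be the whole explanation. Take two opposing items
$\pm1$, and describe each user by a constant and one numerical trait. We will
see that if the trait is uniformly distributed and the RS exploits enough, two
camps can persist forever, however large the population. If the trait is
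normally distributed, the same RS brings a large population to exact consensus
with probability tending to one, whatever the initial preferences.

\section{Research objectives}
Our objective is to find all trait distributions for which homogeneity is
unavoidable. The answer is a family that we call \emph{positive Pearson}. In
one dimension, it consists of the laws that satisfy
\[
  E[(x-Ex)\,g(x)]=E[Q(x)\,g'(x)]
\]
for all test functions $g$, where $Q$ is a polynomial of degree at most two
that is nonnegative on the whole line. We prove three results.
\begin{enumerate}
\item With scalar items, a large positive Pearson population becomes
homogeneous, for every catalog and every level of exploitation
(Theorem~\ref{thm:immune}).
\item Every other population can be polarized by scalar items, using one linear
score of its traits (Theorem~\ref{thm:polarize} and Corollary~\ref{cor:main}).
\item Positive Pearson populations can also be polarized once the items carry a
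second, constant attribute (Theorem~\ref{thm:planar}).
\end{enumerate}
The dividing line is not the weight of the tails. The normal and Student laws
are positive Pearson. The logistic and Laplace laws, whose tails lie between
them, are not.

\section{Literature Review}
\subsection{Interactions between RS and users}
The closest work is \cite{LNM}. Its multi-user analysis concentrates on
equilibria at which the RS fits every preference exactly. We have to control
all equilibria, including those with a residual error. Rossi et al.\
\cite{Rossi} and Dean and Morgenstern \cite{Dean} study how recommendations
move a single user. Lin et al.\ \cite{Lin} prove polarization in a model where
users and creators both adapt. Shashidhar et al.\ \cite{Stay} analyze a shared
linear classifier with Gaussian user classes, in which arrival rates change and
preferences do not. We know of no earlier characterization of the populations
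that a recommender cannot polarize.

\subsection{Ideas used from other areas}
The identity displayed above is the classical Stein identity for Pearson's
curves \cite{DZ}. The associated diffusions are described in \cite{FS}.

Our potential is a function smoothed by a rescaled kernel. Such objects are
studied in scale-space theory, where the Gaussian is characterized as the
kernel that creates no new zero crossings \cite{Babaud,YP}. The duality step
in Theorem~\ref{thm:polarize} is in the spirit of Yuille and Poggio \cite{YP}.
Our condition concerns maxima in location and scale jointly, and it selects a
larger family. The degeneracy of Gaussian directions is also familiar from
independent component analysis \cite{Hyv}.

In Chapter~\ref{ch:model}, the Lyapunov function is modeled on Hopfield's
\cite{Hopfield}. The probabilistic arguments there follow Bena\"im
\cite{Benaim}, Tadi\'c \cite{Tadic} and Pemantle \cite{Pemantle}.

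\section{Outline}
\begin{itemize}
\item Chapter~\ref{ch:model} describes the model and identifies its possible
limits for a fixed set of users.
\item Chapter~\ref{ch:immune} shows that positive Pearson populations become
homogeneous.
\item Chapter~\ref{ch:polarize} constructs the catalogs that polarize.
\item Chapter~\ref{ch:end} discusses the results and their limitations.
\end{itemize}

%=====================================================================
\chapter{Model of Interaction with a Sampled Population}\label{ch:model}

In this chapter we recall the multi-user model of \cite{LNM} and its asymptotic
ODE. We then show that, with scalar items, the limits of the interaction are
governed by one function of the algorithm state. Throughout, $c$ and $C$ denote
positive constants that may change from line to line.

\section{Model Description}
\paragraph{Users.} A \emph{population} is a law $\mu$ on $\R^r$ with finite
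fourth moments and nonsingular covariance. The traits $x_1,\dots,x_N$ of the
users are independent samples from $\mu$. The RS chooses an \emph{encoding}
$T$, a matrix with $p-1\ge1$ independent rows, and gives user $n$ the attribute
\[
  v_n=(1,Tx_n)\in\R^p .
\]
An encoding with one row is a \emph{score}. We take $N$ large enough that the
$v_n$ span $\R^p$. We write $E_N$ for the average over the $N$ users, and $E$
for the expectation.

\paragraph{Recommendation policy.} The \emph{catalog} consists of items
$w_1,\dots,w_K$ that span $\R^d$. It is \emph{scalar} if $d=1$ and the items
are nonzero and not all equal. At time $t$, a uniformly random user $U_t$
arrives. The RS recommends $A_t=k$ with probability proportional to
$\exp(a(v_{U_t}\otimes w_k)^\top\theta_t)$, where $a>0$. It receives the reward
$R_t=w_{A_t}^\top\psi_{U_t,t}+\epsilon_t$.

\paragraph{Learning algorithm and preferences.} Let
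$c_t=v_{U_t}\otimes w_{A_t}$ and $\theta_1=0$. The updates are
\begin{align*}
 \theta_{t+1}&=\arg\min_\theta\ \zeta\sum_{n,k}\big((v_n\otimes w_k)^\top\theta\big)^2
   +\sum_{s\le t}(R_s-c_s^\top\theta)^2,\\
 \psi_{n,t+1}&=\psi_{n,t}+\beta_t\,\mathbf 1\{U_t=n\}\,(w_{A_t}-\psi_{n,t}).
\end{align*}
We assume that the noise $\epsilon_t$ is i.i.d., bounded and centered, with
positive variance. We also assume $\beta_t\in(0,1]$ and
$\beta_t=\rho/(t+1)+O(t^{-2})$. These conditions are somewhat stronger than
those of \cite{LNM}. The constants $\rho,\zeta>0$ and the initial preferences
are arbitrary and may depend on the sample.

\begin{definition}
A sample is \emph{$\delta$-polarizable} if, conditionally on the sample, the
event
\[
 \limsup_{t\to\infty}E_N\|\psi_t-E_N\psi_t\|^2\ge\delta
\]
has positive probability.
\end{definition}

Thus polarization means a lasting spread in preferences. It need not consist of
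exactly two camps.

\section{Obtaining the Asymptotic ODE}
Arrange $\theta$ as a $d\times p$ matrix $\Theta$, and let $y_n=\Theta v_n$ be
the estimated preference of user $n$. With $\pi_k(y)\propto\exp(aw_k^\top y)$,
define
\[
 m(y)=\sum_k\pi_k(y)w_k,\qquad \Sigma(y)=\sum_k\pi_k(y)w_kw_k^\top,\qquad
 f(y)=\Sigma(y)\big(m(y)-y\big).
\]
Let $tS_t$ be the regularized Gram matrix of the first $t-1$ contexts, and let
$\alpha_t=1/(t+1)$. Then
\[
 S_{t+1}=S_t+\alpha_t(c_tc_t^\top-S_t),\qquad
 \theta_{t+1}=\theta_t+\alpha_tS_{t+1}^{-1}c_t(R_t-c_t^\top\theta_t).
\]
While $Z_t=(\theta_t,\psi_t,S_t)$ lies in a compact set on which $S\succ0$, we
therefore have
\begin{equation}\label{eq:sa}
 Z_{t+1}=Z_t+\alpha_t\big(h(Z_t)+M_{t+1}\big)+O(t^{-2}).
\end{equation}
Here $M_{t+1}$ is a bounded martingale difference for the history $\F_t$, and
$h$ is the vector field of
\begin{equation}\label{eq:ode}
\begin{aligned}
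 \dot\theta&=S^{-1}E_N[v\otimes\Sigma(y)(\psi-y)],\\
 \dot\psi_n&=\rho_N\,(m(y_n)-\psi_n),\qquad \rho_N=\rho/N,\\
 \dot S&=E_N[vv^\top\otimes\Sigma(y)]-S .
\end{aligned}
\end{equation}
The equilibria correspond to the zeros of
$\theta\mapsto E_N[v\otimes f(y)]$.

\begin{lemma}\label{lem:reach}
Let $Z^*$ be an equilibrium at which all eigenvalues of the Jacobian have
negative real part. Then $Z_t\to Z^*$ with positive probability.
\end{lemma}
\begin{proof}
By \eqref{eq:sa}, there are $\delta>0$ and a positive definite quadratic form
$V$ centered at $Z^*$ such that
\[
 E[V(Z_{t+1})\mid\F_t]\le(1-c/t)V(Z_t)+Ct^{-2}
 \quad\text{whenever }V(Z_t)\le\delta .
\]
Suppose that $t_1$ is large and $V(Z_{t_1})\le\delta/4$. The maximal inequality
and the convergence theorem for supermartingales give $Z_t\to Z^*$ with
conditional probability at least $1/2$.

Now modify the process by recommending with $\theta^*$ in place of $\theta_t$.
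By the law of large numbers, $\psi_{n,t}\to m(y_n^*)$, $S_t\to S^*$ and
$S_t\theta_t\to E_N[v\otimes\Sigma(y^*)m(y^*)]=S^*\theta^*$. So the modified
process has $V(Z_{t_1})\le\delta/4$ with positive probability for all large
$t_1$. Every item always has positive probability, so the two processes have
the same null sets up to time $t_1$.
\end{proof}

\section{Long term behavior with scalar items}
For a scalar catalog, let $G(y)=\int_0^yf$ and define the \emph{potential}
\[
 J_N(\theta)=E_N\,G(\theta^\top v).
\]
We call $\theta$ a \emph{second-order point} of $J_N$ if $\nabla J_N(\theta)=0$
and $\nabla^2J_N(\theta)\preceq0$.

\begin{theorem}\label{thm:limit}
Fix a scalar catalog and a sample. Almost surely, $\theta_t$ converges to a
second-order point $\theta_\infty$ of $J_N$, and
$\psi_{n,t}\to m(\theta_\infty^\top v_n)$. Every critical point with negative
definite Hessian is the limit with positive probability.
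\end{theorem}
\begin{proof}
\textbf{Part 1: a Lyapunov function.} The map $m$ is an increasing analytic
diffeomorphism from $\R$ onto $\mathcal I=(\min w_k,\max w_k)$. Let
$\Lambda(y)=\int_0^y\Sigma$. On $\R^p\times\mathcal I^N$, define the analytic
function
\[
 L(\theta,\psi)=J_N(\theta)
 -E_N\int_{m(y)}^{\psi}\big(\Lambda(m^{-1}(s))-\Lambda(y)\big)\,ds .
\]
Its derivatives are
\[
 \nabla_\theta L=E_N[v\,\Sigma(y)(\psi-y)],\qquad
 \partial_{\psi_n}L=\tfrac1N\big(\Lambda(y_n)-\Lambda(m^{-1}(\psi_n))\big).
\]
The second is a smooth positive multiple of $m(y_n)-\psi_n$. Hence
$(\dot\theta,\dot\psi)=D(Z)\nabla L$, with $D$ smooth, symmetric and positive
definite.

At an equilibrium, the Jacobian of \eqref{eq:ode} is block triangular. Its
diagonal blocks are $D\nabla^2L$ and $-I$, and the $S$-directions are
eigenvectors for $-1$. The matrix $D\nabla^2L$ is diagonalizable, and its
eigenvalues have the same signs as those of $\nabla^2L$. The $\psi$-block of
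$\nabla^2L$ is negative definite. Its Schur complement is $\nabla^2J_N$,
because $J_N=\max_\psi L$. The last assertion of the theorem now follows from
Lemma~\ref{lem:reach}. Also, the Jacobian has a positive eigenvalue at every
equilibrium that does not come from a second-order point.

\textbf{Part 2: convergence.} The sequences $\psi_t$, $S_t$ and $S_t\theta_t$
are bounded. Since the items are nonzero, $S_t\succeq cI$ eventually. So $Z_t$
eventually stays in a deterministic compact set, and we set $M_{t+1}=0$ when it
is outside. The series $\sum t^{1/3}\alpha_tM_{t+1}$ converges almost surely.
Summation by parts shows that
\[
 Y_t=Z_t+\sum_{s\ge t}\big(Z_{s+1}-Z_s-\alpha_sh(Z_s)\big)
\]
satisfies $Y_t-Z_t=O(t^{-1/3})$. Consequently
$Y_{t+1}-Y_t=\alpha_t(h(Y_t)+O(t^{-1/3}))$. The $\psi$-coordinates of this
recursion average values of $m$ taken on a bounded set. They therefore stay
eventually in a compact subset of $\mathcal I$.

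Put $g_t=\|\nabla L(Y_t)\|+t^{-1/3}$. By Taylor's formula, for a large $C$ the
sequence $L(Y_t)-Ct^{-2/3}$ eventually increases by at least $c\alpha_tg_t^2$
at each step. Let $L_\infty$ be its limit, and let $\Delta_t>0$ be its distance
to that limit. The \L ojasiewicz inequality \cite{Loj} gives
$\vartheta\in[1/2,1)$ such that $|L-L_\infty|^\vartheta\le C\|\nabla L\|$ near
the relevant compact part of $\{L=L_\infty\}$. Thus
$\Delta_t^\vartheta\le Cg_t$, and
\[
 \Delta_t^{1-\vartheta}-\Delta_{t+1}^{1-\vartheta}
 \ge(1-\vartheta)\Delta_t^{-\vartheta}(\Delta_t-\Delta_{t+1})\ge c\,\alpha_tg_t .
\]
Hence $\sum\alpha_tg_t<\infty$, and $(\theta_t,\psi_t)$ converges to a critical
point of $L$. The averaging recursion for $S_t$ then converges too.

\textbf{Part 3: unstable equilibria are avoided.} Suppose that the Jacobian at
$Z^*$ has a positive eigenvalue. By the center-stable manifold theorem
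\cite{Kelley}, there is a locally invariant $C^2$ manifold tangent at $Z^*$ to
the spectral subspace of the nonpositive eigenvalues. Write it as $\{\eta=0\}$,
where the derivative of $\eta$ at $Z^*$ gives the coordinates along a basis of
unstable eigenvectors. Along \eqref{eq:ode} we have $\dot\eta=B(Z)\eta$, with
$B$ continuous and $B(Z^*)$ a positive diagonal matrix. In particular, $\eta$
vanishes at all nearby equilibria.

The $(\theta,\psi)$-part of $M_{t+1}$ has nonsingular conditional covariance.
Indeed, the reward noise excites every $\theta$-direction, and the choice of
the item excites each $\psi_n$. The derivative of $\eta$ at $Z^*$ is nonzero
and depends only on this part. So there is a neighborhood $\mathcal N$ of $Z^*$
such that, for large $t$ and $Z_t\in\mathcal N$, the quantity
$X_t=\|\eta(Z_t)\|$ satisfies
\[
 |X_{t+1}-X_t|\le \frac Ct,\qquad E[X_{t+1}\mid\F_t]\ge X_t-\frac C{t^2},\qquad
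 E[X_{t+1}^2\mid\F_t]\ge X_t^2+\frac c{t^2}.
\]

Let $\mathcal E$ be the event that $Z_t\in\mathcal N$ for all $t\ge t_0$ and
$X_t\to0$. Fix a large $t_1\ge t_0$. Let $\tau$ be the first $t\ge t_1$ at
which $Z_t\notin\mathcal N$ or $X_t\ge\delta/\sqrt{t_1}$. Optional stopping
gives
\[
 P(\tau=\infty\mid\F_{t_1})\,c/t_1\le(\delta/\sqrt{t_1}+C/t_1)^2 ,
\]
so this probability is at most $1/2$ for a small fixed $\delta$.

After $\tau$, and until $Z_t$ leaves $\mathcal N$, the total negative drift of
$X_t$ and the variance of its martingale part are both at most $C/t_1$. For
$\mathcal E$ to occur, this martingale must fall by $\delta/(2\sqrt{t_1})$. By
the one-sided maximal Chebyshev inequality, this has probability at most
$C/(C+\delta^2/4)$. Therefore $P(\mathcal E\mid\F_{t_1})\le1-c$ for all large
$t_1$, and L\'evy's zero--one law gives $P(\mathcal E)=0$. Countably many
neighborhoods $\mathcal N$ cover the unstable equilibria, which completes the
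proof.
\end{proof}

As an example, take the items $\pm1$, let $a>1$, and let $x$ be uniform on
$[-1,1]$. Then $f(y)=\tanh(ay)-y$, and $J_N$ converges locally in $C^2$ to
$J(b,u)=EG(b+ux)$. By strict concavity, $E[x\tanh(aux)]=u/3$ has a root $u>0$,
at which $J_{uu}(0,u)<0$. By symmetry, $J_b=J_{bu}=0$ there. Since
$\tanh(aux)>x\tanh(au)$ for $0<x<1$, we have $u>\tanh(au)$, and so
$J_{bb}=\tanh(au)/u-1<0$. Two camps therefore persist with positive probability
for all large $N$.

\section{Summary}
With scalar items, the interaction always converges. To decide whether it can
polarize, we must locate the second-order points of $J_N$.

%=====================================================================
\chapter{Populations That Become Homogeneous}\label{ch:immune}

In this chapter we describe the positive Pearson family and show that its
members cannot be polarized by scalar items. The limiting potential satisfies a
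differential equation that forbids nondegenerate maxima away from consensus.
The main difficulty is to show that sampling does not create maxima near the
degenerate critical points.

\section{Positive Pearson populations}
\begin{definition}
A population with mean $\bar x$ is \emph{positive Pearson} if there are
$\kappa\ge0$, $x_0\in\R^r$ and $\Gamma\succeq0$ such that, for all $u\in\R^r$
and $g\in C_c^\infty(\R)$,
\begin{equation}\label{eq:stein}
 E\big[u^\top(x-\bar x)\,g(u^\top x)\big]
 =E\big[\big(\kappa(u^\top(x-x_0))^2+u^\top\Gamma u\big)\,g'(u^\top x)\big].
\end{equation}
\end{definition}

Since fourth moments are finite, cutoffs extend \eqref{eq:stein} to smooth $g$
whose derivative grows at most quadratically. The family is closed under
surjective affine maps. The case $\kappa=0$ is the multivariate normal law. The
case $\kappa>0$, $x_0=\bar x$ is the multivariate $t$ law with $1+1/\kappa$
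degrees of freedom. In general, \eqref{eq:stein} is the stationarity equation
for the projections of
\[
 dx=(\bar x-x)\,dt+\sqrt{2\kappa}\,(x-x_0)\,dB+(2\Gamma)^{1/2}dW ,
\]
where $B$ and $W$ are independent Brownian motions in $\R$ and $\R^r$. We do
not use this description in the proofs.

\begin{lemma}\label{lem:scalar}
Let $z$ be a nonconstant real random variable with $Ez^4<\infty$. Let
$Q\not\equiv0$ be a polynomial of degree at most two that is nonnegative on
$\R$, and let $l$ be affine. Suppose that $E[Q(z)g'(z)]=E[l(z)g(z)]$ for all
$g\in C_c^\infty$. Then $z$ is positive Pearson. Up to an affine map, its
density is proportional to one of
\[
 e^{-z^2/2},\qquad (1+z^2)^{-1-1/(2\kappa)}e^{\gamma\arctan z},\qquad
 z^{-2-1/\kappa}e^{-1/z}\,\mathbf 1\{z>0\},
\]
with $\gamma\in\R$ and $0<\kappa<1/3$.
\end{lemma}
\begin{proof}
Taking $g=1$ and $g=z$ shows that $l$ is a positive multiple of $z-\bar z$.
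After rescaling $Q$, the identity becomes \eqref{eq:stein}. It says that the
law $\nu$ of $z$ satisfies $(Q\nu)'=-(z-\bar z)\nu$. On an interval where
$Q>0$, the law therefore has a density proportional to
$Q^{-1}\exp(-\int(z-\bar z)/Q)$. If $Q$ has no real root, this gives the first
two forms.

Otherwise we may assume that $Q=\kappa z^2$ and $\bar z\ge0$. On each half-line
the density is a multiple of $|z|^{-2-1/\kappa}e^{-\bar z/(\kappa z)}$. This is
integrable near zero only when $\bar z>0$ and $z>0$. Then $Q\nu$ is a smooth
function, and the equation excludes an atom at zero. In both non-normal cases,
$E|z|^s<\infty$ for $s>0$ exactly when $s<1+1/\kappa$. Hence $\kappa<1/3$.
\end{proof}

\begin{lemma}\label{lem:proj}
A population is positive Pearson if and only if $u^\top x$ is positive Pearson
for every $u\ne0$.
\end{lemma}
\begin{proof}
Only the ``if'' part needs proof. We may assume that $x$ has mean zero and
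identity covariance. For $\|u\|=1$, the polynomial attached to $z=u^\top x$ has
mean one. It can thus be written
\[
 Q_u(z)=\kappa(u)(z^2-1)+\ell(u)z+1 .
\]
Let $M_j(u)=E(u^\top x)^j$. Taking $g=z^2$ and $g=z^3$ gives
\begin{equation}\label{eq:moments}
 2\ell=(1-2\kappa)M_3,\qquad
 (1-3\kappa)M_4=3(1-\kappa)+\tfrac32(1-2\kappa)M_3^2 .
\end{equation}
The second equation determines $\kappa$ as a continuous function of $u$,
because $M_4-1-M_3^2=E(z^2-M_3z-1)^2>0$.

Suppose that $\kappa(u_1)<\kappa(u_2)$. Then some absolute moment is finite for
all directions near $u_1$ and infinite for $u_2$. This is impossible, since the
directions near $u_1$ span $\R^r$. So $\kappa$ is constant, and
\eqref{eq:moments} becomes the polynomial identity
\[
 (1-3\kappa)\|u\|^2M_4(u)-3(1-\kappa)\|u\|^6=\tfrac32(1-2\kappa)M_3(u)^2 .
\]
For $r\ge2$, the polynomial $\|u\|^2$ is irreducible over $\R$, so it divides
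$M_3$. This also holds for $r=1$. Hence $\ell(u)=\ell_0^\top u$ on the unit
sphere, for some vector $\ell_0$.

If $\kappa=0$, then $Q_u\ge0$ forces $\ell_0=0$, and we take $\Gamma=I$.
Otherwise, put $x_0=-\ell_0/(2\kappa)$ and
$\Gamma=(1-\kappa)I-\kappa x_0x_0^\top$. Then
$Q_u(z)=\kappa(z-u^\top x_0)^2+u^\top\Gamma u$, and $Q_u\ge0$ gives
$\Gamma\succeq0$.
\end{proof}

\section{Analyzing the limiting potential}
Fix a scalar catalog and a positive Pearson population. We replace $x$ by $Tx$,
so that $v=(1,x)$. Translating $x$ is a linear change of $\theta$, so we also
take $x_0=0$. Write $\theta=(b,u)$ and
\[
 J(\theta)=E\,G(b+u^\top x).
\]
Consensus corresponds to $u=0$. We consider two cases, and fix a unit vector
$e\in\R^p$ in each.
\begin{itemize}
\item[(A)] $\Gamma\succ0$. The vector $e$ is the direction of $b$.
\item[(B)] $x$ is scalar and $\Gamma=0$. The vector $e$ is the direction of $u$.
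\end{itemize}
Since $\Sigma\ge\min w_k^2$ and $m$ is bounded, we have
\begin{equation}\label{eq:coercive}
 yf(y)\le C-cy^2 .
\end{equation}
Hence the critical set of $J$ is bounded. Moreover, $f''$ decays exponentially,
so $f'$ has bounded variation.

\begin{lemma}\label{lem:pde}
In cases (A) and (B), $J$ is real analytic on $\{u\ne0\}$ and satisfies
\begin{equation}\label{eq:pde}
 \kappa\,u^\top(\nabla_u^2J)\,u+(u^\top\Gamma u)\,J_{bb}
 =u^\top\nabla_uJ-(u^\top\bar x)\,J_b .
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:pde} is \eqref{eq:stein} with $g=f(b+\cdot)$.

In case (A), $y=b+u^\top x$ is normal if $\kappa=0$. Otherwise its density is
proportional to
\[
 \big((y-b)^2+s^2\big)^{-1-1/(2\kappa)}
 \exp\Big(\frac{u^\top\bar x}{\kappa s}\arctan\frac{y-b}s\Big),\qquad
 s^2=u^\top\Gamma u/\kappa .
\]
These densities extend holomorphically in $\theta$ near any real point with
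$u\neq0$, with the uniform bound $C(1+|y|)^{-5}$. Since $G$ grows
quadratically, $J$ is analytic.

In case (B), reflect so that $x>0$. For $u>0$, $J$ is a constant multiple of
\[
 u^{1+1/\kappa}\int_0^\infty G(b+s)\,s^{-2-1/\kappa}e^{-u\bar x/(\kappa s)}\,ds .
\]
The functions $m$ and $\Sigma$ are holomorphic and bounded on the strip
$a\max|w_k|\,|\operatorname{Im}y|<\pi/4$. So $G$ is holomorphic there with
quadratic growth, and the integral is analytic in $(b,u)$. The case $u<0$ is
the same.
\end{proof}

At a critical point with $u\ne0$, the right side of \eqref{eq:pde} vanishes, so
the Hessian cannot be negative definite. It can, however, be negative
semidefinite. This happens for the items $\pm1$ with a normal trait and $a>1$.
A small perturbation can turn such a point into a strict maximum. The next
lemma shows that only a null set of perturbation gradients can do so.

We use two results from real analytic geometry.
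\begin{itemize}
\item \emph{Curve selection} \cite{Loj}. Every point in the closure of a
semianalytic set is the value at $s=0$ of an analytic arc that lies in the set
for small $s>0$.
\item \emph{Thom's condition} \cite{Hironaka,KP}. The critical set of a real
analytic function $J$ is a countable union of connected analytic submanifolds
$\mathcal M$ with the following property. If $\theta_j\to\theta\in\mathcal M$
and $t_j\nabla J(\theta_j)\to q$ for some scalars $t_j$, then $q$ is normal to
$\mathcal M$ at $\theta$.
\end{itemize}
Fix $\delta,R>0$, and define
\begin{align*}
 \Omega&=\{\theta:\ \|\theta\|\le R,\ \|u\|\ge\delta\},\\
 \mathcal A&=\{(\theta,\eps)\in\Omega\times(0,1]:\
   \|\nabla J(\theta)\|\le\eps,\ \nabla^2J(\theta)\preceq\eps I\}.
\end{align*}
Let $\mathcal Z\subset\R^{2p}$ be the set of limits of
$(\theta,\nabla J(\theta)/\eps)$ along sequences in $\mathcal A$ with
$\eps\to0$. This set is compact.

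\begin{lemma}\label{lem:null}
The $p$-dimensional Hausdorff measure of $\mathcal Z$ is zero.
\end{lemma}
\begin{proof}
We first show that $e^\top q=0$ for all $(\theta,q)\in\mathcal Z$. On
$\mathcal A$, the matrix $H=\eps I-\nabla^2J$ is positive semidefinite. Each
term on the left of \eqref{eq:pde} is at most $C\eps$, and their sum is at
least $-C\eps$. Hence $e^\top He\le C\eps$.

If the claim fails, curve selection gives an analytic arc $(\theta(s),\eps(s))$
with $\eps(0)=0$, which for $s>0$ lies in $\mathcal A$ and satisfies
$|e^\top\nabla J|\ge c\eps$. Let $\eps(s)$ vanish to order $j$, and put
$g(s)=\nabla J(\theta(s))$. Then $g=O(s^j)$. By analyticity,
$g'=(\nabla^2J)\theta'=O(s^{j-1})$. The Cauchy--Schwarz inequality gives
\[
 |e^\top H\theta'|^2\le(e^\top He)(\theta'^\top H\theta')=O(s^{2j-1}).
\]
Therefore $e^\top g'=\eps\,e^\top\theta'-e^\top H\theta'=O(s^{j-1/2})$, and
$e^\top g=O(s^{j+1/2})$. This contradicts $|e^\top g|\ge c\eps$.

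By Thom's condition, $\mathcal Z$ is covered by the normal bundles of countably
many manifolds $\mathcal M$ of critical points. Each bundle is a connected
analytic manifold of dimension $p$. Within it, $\mathcal Z$ lies in the zero
set of the analytic function $e^\top q$. This zero set is null unless the
function vanishes identically.

If it does, then $e$ is tangent to $\mathcal M$ everywhere, so $\mathcal M$
contains a segment parallel to $e$. In both cases (A) and (B), the segment
extends to a half-line inside $\{u\ne0\}$. By analyticity, $\nabla J$ vanishes
on this half-line. This is impossible because the critical set is bounded.
\end{proof}

\section{Effect of a large number of users}
\begin{theorem}\label{thm:immune}
Let the population be positive Pearson. Let $T$ be any score, or any encoding
with $T\Gamma T^\top\succ0$. Then, for every scalar catalog and all
$a,\delta>0$,
\[
 P(\text{the sample is $\delta$-polarizable})\to0\qquad(N\to\infty).
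\]
Suppose also that the zeros of $m(y)-y$ are simple. Then, with probability
tending to one over the sample, all $N$ preferences converge almost surely to
exactly the same value.
\end{theorem}
\begin{proof}
We are in case (A) or (B). Put $\xi_N=\sqrt N(J_N-J)$.

\textbf{Part 1: the size of the fluctuations.} Write
$f'(y)=f'(-\infty)+\int\mathbf 1\{y>s\}f''(s)\,ds$. This shows that
$\sup_\theta\|\nabla^2\xi_N\|$ is at most a constant times
\[
 \max_{i,j}\ \sup_{\mathcal H}\ \sqrt N\,
 \big|(E_N-E)[v_iv_j\mathbf 1_{\mathcal H}(v)]\big| ,
\]
where $v_i,v_j$ are coordinates of $v$ and $\mathcal H$ ranges over
half-spaces. These functions form a VC-subgraph class with a square-integrable
envelope, so the supremum is bounded in probability
\cite[Theorems 2.6.7 and 2.14.1]{VW}. By the central limit theorem, so is
$\nabla\xi_N(0)$.

By \eqref{eq:coercive}, there is an $R$ such that all critical points of $J_N$
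lie in $\{\|\theta\|\le R\}$ with probability tending to one. Let
$\mathcal G_N$ be the event that $\|\nabla\xi_N\|$ and $\|\nabla^2\xi_N\|$ are
at most $M$ on this ball. Its probability is close to one for large $M$,
uniformly in $N$.

\textbf{Part 2: the fluctuations are nondegenerate.} Let $u\neq0$ and
$y=\theta^\top v$. Suppose that $f(y)\,q^\top v$ is almost surely constant for
some $q\ne0$. The constant is not zero, since $y$ has a density and
$Evv^\top\succ0$. So $q^\top v$ is a nonzero multiple of $1/f(y)$.

In case (A), $1/f(y)$ is not integrable, because $f$ has a zero and $y$ has a
continuous positive density. In case (B), $1/f(y)$ would be an affine function
on a half-line that tends to zero. Both are contradictions. Hence
$\nabla\xi_N(\theta)$ has a nondegenerate normal limit. By continuity of the
covariance, the limiting densities are bounded uniformly over
$\theta\in\Omega$.

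\textbf{Part 3: no second-order points in $\Omega$.} Let $\delta'>0$. By
Lemma~\ref{lem:null}, we can cover $\mathcal Z$ by finitely many open balls,
with centers $(\theta_i,q_i)\in\mathcal Z$ and radii $r_i$, such that
$\sum r_i^p<\delta'$.

Suppose that $\mathcal G_N$ holds and that $\theta\in\Omega$ is a second-order
point of $J_N$. With $\eps=M/\sqrt N$, we have $(\theta,\eps)\in\mathcal A$ and
$\nabla J(\theta)/\eps=-\nabla\xi_N(\theta)/M$. For $N$ beyond a deterministic
threshold, the pair $(\theta,\nabla J(\theta)/\eps)$ lies in one of the balls.
Then
\[
 \|\nabla\xi_N(\theta_i)+Mq_i\|\le2Mr_i\quad\text{for some }i .
\]
By Part 2, the limit superior of the probability of this event is at most
$CM^p\delta'$. Let $\delta'\to0$ and then $M\to\infty$. With probability
tending to one, $J_N$ has no second-order point in $\Omega$.

\textbf{Part 4: conclusion.} The constant $\delta$ in $\Omega$ was arbitrary.
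So the largest $\|u\|$ among the second-order points of $J_N$ tends to zero in
probability. Since $m$ is Lipschitz, Theorem~\ref{thm:limit} gives the first
assertion.

The critical points of $J$ with $u=0$ are the points $(y^*,0)$ with
$m(y^*)=y^*$. They are also critical points of $J_N$. If the zeros are simple,
the Hessians $f'(y^*)Evv^\top$ are definite. Choose small balls around these
points on which $\nabla^2J$ is definite. For small $\delta$, $\nabla J$ is
bounded away from zero on the rest of $\{\|\theta\|\le R,\ \|u\|\le\delta\}$.
By Part 1, both properties pass to $J_N$ with probability tending to one. Each
ball then contains only one critical point of $J_N$, namely its center. So
every second-order point has $u=0$.
\end{proof}

The theorem places no condition on the initial preferences. Even if they are
perfectly sorted by the traits at the start, the RS erases the difference.

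\section{Summary}
With scalar items, positive Pearson populations become homogeneous under every
score. When $\Gamma\succ0$, as for the normal and $t$ laws, this holds under
every encoding.

%=====================================================================
\chapter{Populations That Can Be Polarized}\label{ch:polarize}

In this chapter we prove the converse of Theorem~\ref{thm:immune}. We then show
that its restriction to scalar items is necessary.

\section{Designing the catalog}
Dividing the items, $\theta$ and $\psi$ by $\sqrt a$, and $S$ by $a$, turns
\eqref{eq:ode} with parameter $1$ into \eqref{eq:ode} with parameter $a$. We
may therefore take $a=1$. The RS uses a single score. After a linear change of
$\theta$ we have $v=(1,z)$, where $z$ is any nonconstant affine function of
that score. We write $y=b+uz$.

It is convenient to let the scalar items follow a law $\nu$, with
\[
 m(y)=\frac d{dy}\log\int e^{wy}\,\nu(dw),\qquad \Sigma=m'+m^2 .
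\]
A finite catalog corresponds to the uniform law on its items. If $\nu$ is
standard normal, then $m(y)=y$, so every preference is self-sustaining. We
perturb this neutral catalog.

Let $\mathcal T$ be the span of the functions $\sin\omega y$ and
$\cos\omega y$, $\omega>0$. An \emph{admissible average} is the population mean
of a polynomial in $z,m(y),m'(y),m''(y)$ that has degree at most four in
$(z,m)$ jointly and coefficients continuous in $\theta$.

\begin{lemma}\label{lem:catalog}
Let $\phi\in\mathcal T$. For small $\eps>0$, there is a law $\nu_\eps$ such that
\[
 m(y)=y+\eps\phi(y)+O(\eps^2),
\]
uniformly on $\R$ and together with two derivatives. Fix $\eps$, a compact set
of $\theta$, finitely many admissible averages and a tolerance. Then there is a
finite scalar catalog whose sample averages are uniformly within that tolerance
of the averages for $\nu_\eps$, almost surely for all large $N$.
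\end{lemma}
\begin{proof}
Choose $\phi_1\in\mathcal T$ with $\phi_1'=\phi$. Convolution with the standard
normal density maps $\mathcal T$ onto itself, so $\phi_1$ is the image of some
$\phi_2\in\mathcal T$. Take $\eps\sup|\phi_2|\le1/2$, and let $\nu_\eps$ have
density proportional to $e^{-w^2/2}(1+\eps\phi_2(w))$. Then
\[
 m(y)=y+\frac{\eps\phi(y)}{1+\eps\phi_1(y)} .
\]

Next, restrict $\nu_\eps$ to $[-R,R]$. Its tilt by $e^{wy}$ has a density
within a factor $3$ of that of $N(y,1)$ conditioned on $[-R,R]$. Under this
conditioned law, the distance from the mode is stochastically smaller than
$|N(0,1)|$. Hence $|m|\le C(1+|y|)$ and $|m'|,|m''|\le C$, uniformly in $R$.
Since $Ez^4<\infty$, admissible averages converge as $R\to\infty$, locally
uniformly in $\theta$.

For fixed $R$, approximate the restricted law weakly by uniform laws on finite
subsets of $[-R,R]\setminus\{0\}$. Then $m,m',m''$ stay bounded and converge
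locally uniformly, so the averages converge again. Finally, apply the uniform
law of large numbers.
\end{proof}

\section{Polarization with scalar items}
\begin{theorem}\label{thm:polarize}
Let $z$ be a nonconstant affine function of the traits that is not positive
Pearson, and let the RS use the corresponding score. For all $a,\delta>0$,
there is a finite scalar catalog with the following property. Almost surely,
for all large $N$, there is a positive conditional probability that the
preferences converge and
\[
 E_N(\psi_\infty-z)^2<\delta .
\]
\end{theorem}
\begin{proof}
Rescaling $z$, we take $a=1$. For $\phi\in\mathcal T$, let
$g(y)=(1+y^2)\phi(y)$, and define the linear maps
\[
 F(\phi)=E[g(z)\,v],\qquad H(\phi)=E[g'(z)\,vv^\top].
\]
We claim that some $\phi$ has $F(\phi)=0$ and $H(\phi)\prec0$.

Suppose not. Then the subspace $H(\ker F)$ misses the open cone of negative
definite matrices. By separation, it is orthogonal to a nonzero matrix
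$B\succeq0$. The functional $\operatorname{tr}(BH(\phi))$ vanishes on $\ker F$,
so it equals $q^\top F(\phi)$ for some vector $q$. With $Q(z)=v^\top Bv\ge0$
and $l(z)=q^\top v$, this says that
\[
 E[Q(z)g'(z)]=E[l(z)g(z)]\qquad\text{for }g(z)=(1+z^2)e^{i\omega z},\ \omega\ne0 .
\]
Integrating over $\omega$ against the Fourier transform of a test function
extends the identity to all $g\in C_c^\infty$. By Lemma~\ref{lem:scalar}, $z$
is positive Pearson. This contradiction proves the claim.

Use such a $\phi$ in Lemma~\ref{lem:catalog}. For $\nu_\eps$, both $f-\eps g$
and its derivative are $O(\eps^2(1+y^2))$. Hence $\nabla J/\eps$ converges
locally in $C^1$ to $E[g(b+uz)v]$ as $\eps\to0$. The limit vanishes at
$(b,u)=(0,1)$ and has a negative definite derivative there.

For small $\eps$, the potential $J$ thus has a nondegenerate maximum near
$(0,1)$, at which $E(m(y)-z)^2<\delta/2$. This last quantity and the entries of
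$\nabla J$ and $\nabla^2J$ are admissible averages. By Lemma~\ref{lem:catalog},
the maximum persists for a finite catalog and all large samples.
Theorem~\ref{thm:limit} completes the proof.
\end{proof}

\begin{corollary}\label{cor:main}
The following are equivalent for a population on $\R^r$.
\begin{enumerate}
\item It is positive Pearson.
\item For every score, every scalar catalog and all $a,\delta>0$, the
probability that the sample is $\delta$-polarizable tends to zero.
\end{enumerate}
If they fail, then for all $a,\delta>0$ some score and scalar catalog make this
probability tend to one.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:immune} shows that the first statement implies the second. If
the first fails, Lemma~\ref{lem:proj} gives a score that is not positive
Pearson. Apply Theorem~\ref{thm:polarize} to a large multiple of it.
\end{proof}

In particular, a population can be polarized as soon as one of its traits is
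bounded, discrete, exponential or lognormal. The trait need not have any
relation to the initial preferences.

\section{Effect of a second item attribute}
We now append a constant to every item. This lets the RS fit a baseline reward
that depends on the user. The baseline cancels in the softmax, but it changes
the regression, and the potential $J$ no longer describes the equilibria.

\begin{theorem}\label{thm:planar}
Let $z$ be a centered affine function of the traits that is positive Pearson,
and let the RS use the corresponding score. For all $a,\delta>0$, there is a
finite catalog in $\R^2$, with constant second coordinate, such that the
conclusion of Theorem~\ref{thm:polarize} holds for the first coordinate of the
preferences. Consequently, every population can be polarized by a catalog of
dimension at most two.
\end{theorem}
\begin{proof}
Take $a=1$ and items $(w,1)$ with $w\sim\nu_\eps$. Split the state as
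$\theta=(\theta^{(1)},\theta^{(2)})$, with $\theta^{(1)}=(b,u)$. The estimated
preference is $(y,\tilde y)=(b+uz,\ v^\top\theta^{(2)})$, and the policy
depends only on $y$. The mean item is $(m(y),1)$, and
\[
 \Sigma=\begin{pmatrix}m'+m^2&m\\ m&1\end{pmatrix}.
\]

\textbf{Part 1: the equilibrium equation.} Let
\[
 \Phi(\theta)=E[vv^\top\otimes\Sigma]^{-1}\,
 E\big[v\otimes\Sigma\,(m(y)-y,\ 1-\tilde y)^\top\big].
\]
Its zeros are the equilibria. It is the coefficient vector of the
$\Sigma$-weighted least squares fit of $(m(y)-y,1-\tilde y)$ by linear
functions of $v$. Since $1-\tilde y$ is already linear in $v$,
\[
 \Phi^{(1)}=\eps\Psi(b,u)+O(\eps^2),\qquad
 \Phi^{(2)}=(1,0)^\top-\theta^{(2)}+O(\eps).
\]
The error terms depend only on $\theta^{(1)}$, and the bounds hold locally in
$C^1$. The vector $\Psi$ is the $q$ that minimizes, jointly with $\tilde q$,
\[
 E\big[(\phi(y)-q^\top v)^2+\big(y(\phi(y)-q^\top v)-\tilde q^\top v\big)^2\big].
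\]
Let $\sigma^2=Ez^2$, and let $P(z)=z^2+\gamma z-\sigma^2$ be orthogonal to $1$
and $z$. Eliminating $\tilde q$ gives
\[
 \Psi(b,u)=\Big(E\phi(y),\ \ \frac{E[\phi(y)(z+uyP(z))]}{\sigma^2+u^2EP^2}\Big).
\]

\textbf{Part 2: choosing $\phi$.} Put $W(z)=z+zP(z)$. We want
$\phi\in\mathcal T$ with
\begin{equation}\label{eq:five}
 E\phi=E[W\phi]=E[z\phi']=0,\qquad E\phi'=E[zW\phi'+2zP\phi]=-1 ,
\end{equation}
where $\phi$ is evaluated at $z$. Then $\Psi(0,1)=0$, and the derivative
$\Psi'(0,1)$ is triangular with negative diagonal entries. It suffices to show
that the five functionals in \eqref{eq:five} are linearly independent on
$\mathcal T$.

The polynomial in \eqref{eq:stein} is $Q=\kappa(z^2-\sigma^2)+\ell z+\sigma^2$.
The logarithmic derivative of the density is $-s$, where $s=(z+Q')/Q$. By
integration by parts and uniqueness of Fourier transforms, a linear relation
among the functionals gives one among the rational functions
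\[
 1,\quad s,\quad zs,\quad W,\quad zsW+\gamma z^2-2\sigma^2z .
\]
In the normal case these are polynomials of degrees $0,1,2,3,5$, so they are
independent.

Let $\kappa>0$. The first three functions are bounded at infinity. They are
independent because $z+Q'$ and $Q$ have no common root. Indeed, a real root of
$Q$ is a double root and an endpoint of the support, so it is not the mean
zero. Any relation must therefore involve the fifth function. Dividing it by
$W$ gives
\[
 zs=\text{const}-\frac{\gamma z^2-2\sigma^2z}{W}+O(z^{-3})\qquad(z\to\infty).
\]
On the other hand,
\[
 zs=\frac{(1+2\kappa)z^2+\ell z}{\kappa z^2+\ell z+(1-\kappa)\sigma^2}.
\]
Comparing the coefficients of $z^{-1}$ gives $\gamma=(1+\kappa)\ell/\kappa^2$.
But \eqref{eq:stein} with $g=z^2$ gives
$\gamma=-Ez^3/\sigma^2=-2\ell/(1-2\kappa)$. Hence $\ell=\gamma=0$. The
coefficient of $z^{-2}$ is then positive in the first expression and negative
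in the second. So there is no relation, and \eqref{eq:five} has a solution.

For small $\eps$, it follows that $\Phi$ has a nondegenerate zero with
$\theta^{(1)}=(0,1)^\top+o(1)$ and $\theta^{(2)}=(1,0)^\top+O(\eps)$. At this
zero, $E(m(y)-z)^2\to0$ as $\eps\to0$.

\textbf{Part 3: stability.} At this zero, let $B$ be the matrix of the linear
map
\[
 \hat\theta\mapsto E[vv^\top\otimes\Sigma]^{-1}
 E\big[(v^\top\hat\theta^{(1)})\;v\otimes\Sigma'(y)\,(m(y)-y,\ 1-\tilde y)^\top\big].
\]
Then $B=O(\eps)$, and its second block column is zero. The derivative $\Phi'$
is block lower triangular, with diagonal blocks $\eps\Psi'(0,1)+o(\eps)$ and
$-I$. All these quantities are continuous functions of admissible averages. By
Lemma~\ref{lem:catalog}, the zero and these estimates persist for a finite
catalog and all large samples. The block structure holds exactly for any
catalog of this form.

Suppose that the Jacobian of \eqref{eq:ode} at the resulting equilibrium has an
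eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. The $\theta$-part
$\hat\theta$ of its eigenvector is nonzero, since otherwise
$\lambda\in\{-1,-\rho_N\}$. Eliminating the preferences gives
\[
 (\lambda+\rho_N)\big((\lambda+1)I-B\big)\hat\theta=\rho_N(\Phi'+I-B)\hat\theta .
\]
Thus $\chi=\lambda(\lambda+1+\rho_N)/\rho_N$ is an eigenvalue of
\[
 \Big(I-\frac B{\lambda+1+\rho_N}\Big)^{-1}\Phi' .
\]
This matrix also has diagonal blocks $\eps\Psi'(0,1)+o(\eps)$ and $-I$,
uniformly in $\lambda$ and $\rho_N$.

The value $\chi=-1$ is impossible, because
$\chi+1=(\lambda+1)(\lambda+\rho_N)/\rho_N$. So $\chi/\eps$ is close to one of
the two negative eigenvalues of $\Psi'(0,1)$. But
$|\lambda|\le|\chi|=O(\eps)$, and hence
$|\arg\chi|\le|\arg\lambda|+O(\eps)\le\pi/2+O(\eps)$. This is a contradiction
for small $\eps$. The equilibrium is linearly stable for every $\rho$, and
Lemma~\ref{lem:reach} applies.

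The last assertion of the theorem follows by combining this with
Theorem~\ref{thm:polarize}.
\end{proof}

\section{Summary}
The identity \eqref{eq:stein} is the only obstruction to polarization through a
score with scalar items. It ceases to be an obstruction when the RS also fits a
baseline reward.

%=====================================================================
\chapter{Concluding Remarks}\label{ch:end}

We have shown that the homogeneity observed in \cite{LNM} does not follow from
a large population and a constant user attribute alone. With scalar items, it
is guaranteed for every score and catalog exactly when the population is
positive Pearson. With items of dimension at most two, no population guarantees
it.

The results have some limitations. The catalogs of Chapter~\ref{ch:polarize}
are tuned to the population and may be very large. We give no bound on their
size, and no lower bound on the probability of reaching the polarized state.
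Theorem~\ref{thm:immune} does not cover encodings with several rows for which
$T\Gamma T^\top$ is singular, since our proof of analyticity does not apply
there. Finally, Corollary~\ref{cor:main} lets the RS choose its score. It would
be interesting to classify the populations that become homogeneous when the RS
must use all their traits.

\end{document}
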